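\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Attainable Power of Change-Point Tests]
{Attainable Power of Change-Point Tests in Arbitrary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much power a change-point test can have at different locations of the change simultaneously, for independent data on an arbitrary sample space. If the baseline distribution is known, the best power of a level $\alpha$ test at almost all scales is $\alpha+(1-\alpha)\beta^*$, where $\beta^*$ is the envelope power at level $1/\log n$. This holds up to a factor $1+\eps$ in the length of the changed segment, under a bound on the likelihood ratio of a single observation whose order cannot be improved. If both distributions are unknown, a similar bound implies that in any convex model every test of small level is matched, at all locations, by a Bonferroni combination of $O(\log n)$ two-sample tests that uses $1+\eps$ times as many observations. Without any assumptions, the results persist up to a constant factor in the level. The upper bound on the power extends to time series without mixing conditions.
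\end{abstract}

\maketitle

\section{Introduction}
In this paper, we ask which power functions a change-point test can have. A test that is tuned to changes near the border of the sample gives up power in the center, and conversely. \cite{DVW:2023} quantified this effect for weighted two-sample U-statistics. For normal data, they compared the weighted CUSUM tests with the envelope power, which is the power available to a statistician who knows the location of the change. Their tests stay below the envelope, and one would like to know how much of the gap is due to the choice of weights and kernels and how much is unavoidable. We answer this question for all tests at once, and without specifying a model for the data.

We observe independent random variables $X_1,\ldots,X_n$ with values in a measurable space $\cX$. Given a set $\cP$ of distributions on $\cX$, the hypothesis is
\[
 H:\ X_1,\ldots,X_n\sim F\quad\text{for some }F\in\cP,
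\]
and the alternative is
\[
 A:\ X_1,\ldots,X_k\sim P,\quad X_{k+1},\ldots,X_n\sim Q\quad\text{for some }1\le k<n\text{ and }P\ne Q.
\]
The space $\cX$ and the model $\cP$ may depend on $n$, so that high-dimensional and nonparametric problems are included. A simple way to handle the unknown location is to run two-sample tests along a geometric grid of locations and to apply Bonferroni's inequality. This divides the level by a factor of order $\log n$. We show that essentially nothing better can be done.

The limit theory of weighted change-point statistics is presented in \cite{CsH:1997}. The local power of tests based on U-statistics was studied by \cite{S:1991}, \cite{F:1994} and \cite{DVW:2023}. \cite{P:1988} showed that each sum-type linear rank statistic is matched in Bahadur slope by a max-type statistic. \cite{AP:1994} obtained tests with maximal weighted average power in regular parametric models, for changes away from the border. When all locations are allowed, an iterated logarithm enters, as it does in the sequential problem of \cite{Fa:1964}. For a change in a normal mean, the rate $\log\log n$ appears in \cite{GHZ:2020}, and \cite{VFLR:2023} found the sharp constant. \cite{LGS:2021} obtained the minimax rate for sparse high-dimensional normal means, and the sharp constant in the dense case. These lower bounds rest on calculations with normal likelihood ratios. Unions of tests over sparse grids are a standard tool for upper bounds, see \cite{LGS:2021} and \cite{WP:2022}. \cite{PCV:2023} use them to turn homogeneity tests into procedures for multiple change-points in an arbitrary model, and they discuss a converse heuristically.

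Our results go in the converse direction: from an arbitrary test for one change we extract tests for known locations. Theorem~\ref{thm:hardy} shows that their levels must share a fixed budget across the scales of $k$. Theorem~\ref{thm:envelope} identifies the attainable power with the envelope power at level $1/\log n$, and Theorem~\ref{thm:markov} treats dependent data. Theorems~\ref{thm:reduction} and~\ref{thm:complete} show that Bonferroni tests form an approximately complete class when $P$ and $Q$ are both unknown. The proofs have two ingredients. The first is a Hardy inequality for the Hoeffding decomposition of a test. The second is the fact that a small proportion of additional observations reduces a small level by any constant factor. We derive this from the theory of sharp thresholds, using an idea from Bourgain's appendix to \cite{Fr:1999} and the hypercontractive inequality of \cite{KLLM:2024}.

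\section{Preliminary remarks and definitions}
Throughout, $n\ge3$, and $C$ denotes absolute constants. A test is a measurable function $\varphi:\cX^n\to[0,1]$. Its power function and its size function are
\[
 \beta_\varphi(k,P,Q)=\int\varphi\,d(P^k\otimes Q^{n-k}),\qquad s_\varphi(F)=\int\varphi\,dF^n .
\]
The test has level $\alpha$ if $s_\varphi(F)\le\alpha$ for all $F\in\cP$. For a baseline distribution $Q$ and a set $\cA$ of distributions, the \emph{envelope power} of $m$ observations at level $a$ is
\[
 \beta^*(m,a;\cA)=\sup\Big\{\inf_{P\in\cA}\int\psi\,dP^m:\ \psi\text{ a test on }\cX^m,\ \int\psi\,dQ^m\le a\Big\}.
\]
An infimum of powers over the empty set is taken to be $1$. If $\cA$ has one element, $\beta^*$ is the power of the Neyman--Pearson test.

We say that a statement holds \emph{at almost all scales} if the set $\mathcal{K}_n$ of locations at which it fails satisfies $\sum_{k\in\mathcal{K}_n}1/k=o(\log n)$. In such statements, $o(1)$ terms do not depend on $k$.

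The influence of a single observation is measured by
\[
 \tau_M(P,Q)=P\big(dP/dQ>M\big),
\]
where the likelihood ratio is infinite on the part of $P$ that is singular to $Q$. Note that the restriction of $P$ to $\{dP/dQ\le M\}$ is bounded by $MQ$.

A \emph{two-sample test} of sizes $(u,v)$ is a test $\psi$ on $\cX^u\times\cX^v$. We write $\beta_\psi(P,Q)=\int\psi\,d(P^u\otimes Q^v)$ and $s_\psi(F)=\beta_\psi(F,F)$. A \emph{Bonferroni test} for $N$ observations has the form
\[
 \Psi=\max_j\ \psi_j(X_1,\ldots,X_{u_j};\,X_{N-v_j+1},\ldots,X_N),\qquad u_j+v_j\le N .
\]
It has \emph{nominal level} $a$ if $\sum_js_{\psi_j}(F)\le a$ for all $F\in\cP$, and then it also has level $a$. Clearly,
\begin{equation}\label{eq:bonf}
 \beta_\Psi(K,P,Q)\ge\beta_{\psi_j}(P,Q)\qquad\text{whenever }u_j\le K\le N-v_j .
\end{equation}

\section{Early changes with known baseline}
In this section, $Q$ is fixed and we only require $s_\varphi(Q)\le\alpha$. The upper bounds on the power therefore apply to level $\alpha$ tests in every model that contains $Q$. Late changes are covered by reversing time.

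\begin{theorem}\label{thm:hardy}
Let $s_\varphi(Q)\le\alpha$ and $\delta>0$. There are tests $\psi_k$ on $\cX^k$ whose sizes $a_k=\int\psi_k\,dQ^k$ satisfy
\begin{equation}\label{eq:budget}
 \sum_{k=1}^{n-1}\frac{a_k}{k}\le\frac{4\alpha}{\delta^2},
\end{equation}
such that for all $k$ and all distributions $P$
\[
 \beta_\varphi(k,P,Q)\le\alpha+\delta+(1-\alpha)\int\psi_k\,dP^k .
\]
\end{theorem}

By \eqref{eq:budget},
\begin{equation}\label{eq:most}
 a_k\le\frac1{\delta^3\log n}\quad\text{outside a set }\mathcal{K}_n\text{ with }\sum_{k\in\mathcal{K}_n}\frac1k\le4\delta\log n .
\end{equation}
In this way every lower bound for a known location becomes a lower bound for the change-point problem.

\begin{corollary}\label{cor:info}
Let $s_{\varphi_n}(Q_n)\le\alpha$. Let $\Pi_{n,k}$ be prior distributions for $P$, and put $\bar P_{n,k}=\int P^k\,\Pi_{n,k}(dP)$ and $\bar\beta_{n,k}=\int\beta_{\varphi_n}(k,P,Q_n)\,\Pi_{n,k}(dP)$.

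(i) If $\max_k\chi^2(\bar P_{n,k}\,\|\,Q_n^k)=o(\log n)$, then $\bar\beta_{n,k}\le\alpha+o(1)$ at almost all scales.

(ii) If $\max_k\mathrm{KL}(\bar P_{n,k}\,\|\,Q_n^k)\le b\log\log n$, then $\bar\beta_{n,k}\le\alpha+(1-\alpha)b+o(1)$ at almost all scales.
\end{corollary}

\begin{proof}
The power of $\psi_k$ against $\bar P_{n,k}$ is at most $(a_k(1+\chi^2))^{1/2}$ by the Cauchy--Schwarz inequality, and at most $(\mathrm{KL}+\log2)/\log(1/a_k)$ by the data processing inequality. Now use \eqref{eq:most} and let $\delta$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Envelope power function}
The levels in \eqref{eq:most} exceed those of a Bonferroni test by a large constant factor. The next theorem closes this gap.

\begin{theorem}\label{thm:envelope}
Fix $\alpha\in(0,1)$ and $\eps\in(0,1]$. Let $Q_n$ be baseline distributions and let $\cA_{n,k}$, $1\le k<n$, be sets of alternatives. Assume that there are numbers $M_n\ge2$ with
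\begin{equation}\label{eq:B}
 M_n=(\log n)^{o(1)}\qquad\text{and}\qquad\max_k\sup_{P\in\cA_{n,k}}k\,\tau_{M_n}(P,Q_n)\longrightarrow0 .
\end{equation}

(i) Any tests $\varphi_n$ with $s_{\varphi_n}(Q_n)\le\alpha$ satisfy, at almost all scales,
\[
 \inf_{P\in\cA_{n,k}}\beta_{\varphi_n}(k,P,Q_n)\le\alpha+(1-\alpha)\,\beta^*\Big(\lceil(1+\eps)k\rceil,\frac1{\log n};\cA_{n,k}\Big)+o(1).
\]

(ii) If $\cA_{n,1}\subset\cA_{n,2}\subset\cdots$, there are tests $\varphi_n$ with $s_{\varphi_n}(Q_n)\le\alpha$ such that, uniformly in $k$,
\[
 \inf_{P\in\cA_{n,k}}\beta_{\varphi_n}(k,P,Q_n)\ge\alpha+(1-\alpha)\,\beta^*\Big(\Big\lfloor\frac k{1+\eps}\Big\rfloor,\frac1{\log n};\cA_{n,k}\Big)-o(1).
\]
\end{theorem}

\begin{remark}
(i) The two bounds differ only by a factor arbitrarily close to $1$ in the sample size. Thus first-order constants carry over from the problem with known location. The inclusion of the classes merely says that an alternative which is to be detected in a short segment is also to be detected in a longer one.

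(ii) Exceptional scales cannot be excluded in part (i) of the theorem, since a test may spend its whole level on a single location.
\end{remark}

The order of $M_n$ in \eqref{eq:B} cannot be improved.

\begin{proposition}\label{prop:sharp}
For every $b>0$ and $\alpha\in(0,1)$ there are $\eps>0$, a baseline $Q$, and classes $\cA_{n,k}$ whose elements satisfy $dP/dQ\le(\log n)^b$, for which the conclusion of Theorem~\ref{thm:envelope}(i) is false.
\end{proposition}

\subsection{Dependent observations}
Now we observe $X_0,\ldots,X_n$. Under the hypothesis, this is a Markov chain with transition kernel $q$ and arbitrary starting point. We assume that $q$ has a stationary distribution, and denote the law of the stationary chain by $\mathbf Q$. Under the alternative $(k,\mathbf P)$, the vector $(X_0,\ldots,X_k)$ is taken from an arbitrary stationary process with law $\mathbf P$, and the remaining observations are generated by $q$. We denote the power by $\beta_\varphi(k,\mathbf P)$. Autoregressions of higher order are included by enlarging the state space.

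\begin{theorem}\label{thm:markov}
Let $\varphi$ have size at most $\alpha$ for every starting point, and let $\eps,\delta>0$. There are tests $\psi_k$ based on $(X_i)_{0\le i\le(1+\eps)k}$ such that
\[
 \sum_{k=1}^{n-1}\frac1k\int\psi_k\,d\mathbf Q\le\frac{4\alpha}{\eps\delta^2}
 \qquad\text{and}\qquad
 \beta_\varphi(k,\mathbf P)\le\alpha+\delta+(1-\alpha)\int\psi_k\,d\mathbf P
\]
for all $k$ and all stationary $\mathbf P$.
\end{theorem}

Consequently, Corollary~\ref{cor:info} also holds here, with the divergences computed from $(X_i)_{0\le i\le(1+\eps)k}$. No mixing condition is needed for $\mathbf P$ or $\mathbf Q$.

\section{Changes at any time with unknown baseline}
We return to independent data, and let $P$ and $Q$ both vary in $\cP$. We compare a given test for $n$ observations with a Bonferroni test for
\[
 N=\lceil(1+\eps)(n+3)\rceil
\]
observations. A location $K$ in the larger sample \emph{corresponds} to $k$ if $(1+\eps)(k+1)\le K<(1+\eps)(k+2)$. Every $k$ has at least one such $K$, and
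\begin{equation}\label{eq:K}
 K\ge(1+\eps)(k+1),\qquad N-K\ge(1+\eps)(n-k+1).
\end{equation}
Our first result needs no assumptions.

\begin{theorem}\label{thm:reduction}
Let $\varphi$ be a level $\alpha$ test in an arbitrary model $\cP$, and let $\eps,\delta\in(0,1]$. There is a Bonferroni test $\Psi$ for $N$ observations, with at most $C\eps^{-1}\log n$ components and nominal level $C\alpha/(\eps\delta)^2$, such that
\[
 \beta_\Psi(K,P,Q)\ge\beta_\varphi(k,P,Q)-\alpha-\delta
\]
for all $P,Q\in\cP$, all $1\le k<n$ and all $K$ corresponding to $k$.
\end{theorem}

In a convex model, the factor in the level can be removed. Examples are the set of all distributions on $\cX$, the continuous distributions on the line, and the densities in a H\"older ball. Put
\[
 t_M(k,P,Q)=\begin{cases}k\,\tau_M(P,Q)&\text{for }k<n/2,\\ (n-k)\,\tau_M(Q,P)&\text{for }k\ge n/2.\end{cases}
\]
This is the expected number of observations in the shorter segment whose likelihood ratio exceeds $M$.

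\begin{theorem}\label{thm:complete}
For every $\eps\in(0,1]$ there is a constant $c=c(\eps)$ with the following property. Let $\varphi$ be a level $\alpha$ test in a convex model $\cP$. Then there are a partition of $\{1,\ldots,n-1\}$ into at most $C\eps^{-1}\log n$ intervals $I_j$ and a Bonferroni test $\Psi$ for $N$ observations, with one component for each interval and nominal level $\eps\alpha$, such that
\begin{equation}\label{eq:complete}
\begin{split}
 \beta_\Psi(K,P,Q)\ge\beta_\varphi(k,P,Q)&-\alpha-\eps-4t_M(k,P,Q)\\
 &-M^c\,a_j\big(p_jP+(1-p_j)Q\big)
\end{split}
\end{equation}
for all $P,Q\in\cP$, $M\ge2$, $k\in I_j$ and $K$ corresponding to $k$. Here $p_j\in(0,1)$ are fixed numbers, and the functions $a_j\ge0$ satisfy $\sum_ja_j(F)\le\alpha$ for all $F\in\cP$.
\end{theorem}

Since $a_j\le\alpha$, we obtain the following complete class result.

\begin{corollary}\label{cor:complete}
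If $\alpha\le\eps M^{-c}$, then $\Psi$ has level $\alpha$ and
\[
 \beta_\Psi(K,P,Q)\ge\beta_\varphi(k,P,Q)-7\eps
\]
at every alternative with $t_M(k,P,Q)\le\eps$.
\end{corollary}

\begin{remark}\label{rem:complete}
(i) The constants depend neither on $n$ nor on the model. As $\alpha\to0$, Bonferroni tests on a geometric grid thus have efficiency one relative to any competitor, uniformly over all locations and all alternatives with likelihood ratios bounded by $\alpha^{-o(1)}$.

(ii) For fixed $\alpha$ and each $F$, at most $M^c/\eps$ indices satisfy $M^ca_j(F)>\eps$, however large $n$ is. These indices must be allowed to depend on $F$, because a test can use the pooled sample to decide where to spend its level.

(iii) Suppose that the average of $\varphi$ over all orderings of the data is at most $\alpha$, as for permutation tests and rank tests. Then the term $-\alpha$ can be removed by randomization: the level $\alpha$ test $(1-\eps)\alpha+(1-\alpha)\Psi$ satisfies \eqref{eq:complete} with $-2\eps$ in place of $-\alpha-\eps$.

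(iv) The test in Theorem~\ref{thm:reduction} rejects when a maximum of centered two-sample U-statistics with kernel $\varphi$ is large. Our constructions are explicit, but they are not meant for computation, and $c(\eps)$ is large.
\end{remark}

\section{Examples}
We illustrate the results with one parametric and one nonparametric problem. Put $\ell=\log\log n$.

First, let $Q=N(0,1)$, and let $\cA_{n,k}$ consist of the distributions $N(\Delta,1)$ with $(2b\ell/k)^{1/2}\le\Delta\le(\log n)^{-1/2}$. These classes increase with $k$ and are nonempty at almost all scales. Condition \eqref{eq:B} holds with $M_n=e^3$, because then $\tau_{M_n}\le n^{-2}$. With the normal distribution function $\Phi$, the envelope power of a nonempty class is
\[
 \beta^*(m,a;\cA_{n,k})=\Phi\big(\sqrt{2b\ell m/k}-\Phi^{-1}(1-a)\big).
\]
As $\Phi^{-1}(1-1/\log n)\sim\sqrt{2\ell}$, Theorem~\ref{thm:envelope} shows that the attainable power tends to $1$ for $b>1$ and to $\alpha$ for $b<1$. This recovers the constant of \cite{VFLR:2023}.

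Second, let $Q$ be uniform on an even number $d=d_n$ of letters. Let $\cA_{n,k}$ consist of all $P$ at total variation distance at least $\theta_k$ from $Q$, where
\[
 k\theta_k^2=b\max\big(\sqrt{d\ell},\,\ell\big),
\]
and consider the locations with $\theta_k\le1/2$. Following \cite{Pa:2008}, we give the letters $2i-1$ and $2i$ the probabilities $(1\pm2\theta_k\sigma_i)/d$, with independent random signs $\sigma_i$. For this prior,
\[
 1+\chi^2=\E\Big(1+\frac{8\theta_k^2}{d}\sum_{i\le d/2}\sigma_i\Big)^k\le\exp\min\Big(\frac{16k^2\theta_k^4}d,\,4k\theta_k^2\Big),
\]
which is at most $\sqrt{\log n}$ when $b\le1/8$. By Corollary~\ref{cor:info}, every level $\alpha$ test then has worst-case power at most $\alpha+o(1)$ at almost all scales. On the other hand, \cite{DGPP:2018} give a test of uniformity against distance $\theta$ with both error probabilities at most $a$, based on $C\theta^{-2}(\sqrt{d\log(1/a)}+\log(1/a))$ observations. We apply it with $a=(\log n)^{-2}$ and $\theta=\theta_m/\sqrt2$ to the first $m$ observations, for $m=1,2,4,\ldots$. For large $b$, the resulting test has size tending to $0$ and power tending to $1$. Hence $\max(\sqrt{d\ell},\ell)$ is the exact order of the detection boundary, for all $d$.

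\section{Proofs}\label{sec:proofs}
We use Hoeffding's decomposition \citep{H:1948,ES:1981} in the following form. Let $f$ be a bounded function on a product probability space with coordinates $y_1,\ldots,y_m$. Let $E_i$ denote integration over $y_i$, and put
\[
 L_A=\prod_{i\in A}(I-E_i),\qquad f_S=L_S\prod_{i\notin S}E_i\,f .
\]
The components $f_S$ are defined pointwise and are orthogonal, and $f_S$ depends only on $y_S=(y_i)_{i\in S}$. We call $|S|$ the degree of $f_S$. Moreover,
\[
 f=\sum_Sf_S,\qquad\E[f\,|\,y_A]=\sum_{S\subset A}f_S,\qquad L_Af=\sum_{S\supset A}f_S,
\]
and the terms in the last sum are also orthogonal conditionally on $y_A$. We write $\|\cdot\|$ for the $L^2$ norm.

Let $Y_1,\ldots,Y_u,Z_1,\ldots,Z_v$ be i.i.d., where $v=0$ is allowed. We denote by $\Sym f$ the average of $f(Y,Z)$ over all permutations of the $Y_i$ and all permutations of the $Z_i$. Two sets of coordinates have the same \emph{type} if they contain equally many $Y$'s and equally many $Z$'s. The next lemma is a variant of Hoeffding's formula for the variance of a U-statistic.

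\begin{lemma}\label{lem:sym}
Assume that $f_S=0$ for all $S$ outside a family $\mathcal S$. Let $\pi(S)$ be the proportion of the sets of the same type as $S$ that belong to $\mathcal S$. Then $\|\Sym f\|^2\le\sum_S\pi(S)\|f_S\|^2$.
\end{lemma}

\begin{proof}
Permutations preserve types, so that different types give orthogonal contributions. Consider a type consisting of $r$ sets, of which $\pi r$ are in $\mathcal S$. For each such $S$, the function $\Sym f_S$ is the average of $r$ orthogonal functions of norm at most $\|f_S\|$. Hence $\|\Sym f_S\|^2\le\|f_S\|^2/r$. Now apply the Cauchy--Schwarz inequality to the sum of these $\pi r$ functions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hardy}}
Let $g_k$ be the symmetrization of the function $\int\varphi(x_1,\ldots,x_k,\cdot)\,dQ^{n-k}$. Then $0\le g_k\le1$ and $\beta_\varphi(k,P,Q)=\int g_k\,dP^k$. We put $\psi_k=1_{\{g_k>\alpha+\delta\}}$. The bound on the power follows from $g_k\le\alpha+\delta+(1-\alpha)\psi_k$. Under $Q$, the mean of $g_k$ is at most $\alpha$, so that $a_k\le\Var(g_k)/\delta^2$. As $\Var(\varphi)\le\alpha$, it remains to show that
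\begin{equation}\label{eq:hardy}
 \sum_k\frac{\Var(g_k)}k\le4\Var(\varphi).
\end{equation}
Fix a degree $d\ge1$. For $d\le l\le n$, let $f_l$ be the sum of the components $\varphi_S$ with $|S|=d$ and $\max S=l$. There are $\lambda_l=\binom{l-1}{d-1}$ such sets, and $\Lambda_k=\sum_{l=d}^k\lambda_l=\binom kd$. The part of $g_k$ of degree $d$ is $g_{k,d}=\sum_{l=d}^k\Sym f_l$, where we symmetrize over $k$ variables. With $x_l=\|f_l\|/\sqrt{\lambda_l}$, Lemma~\ref{lem:sym} gives
\[
 \|g_{k,d}\|\le\sum_{l=d}^k\sqrt{\lambda_l/\Lambda_k}\,\|f_l\|=\Lambda_k^{-1/2}\sum_{l=d}^k\lambda_lx_l .
\]
Since $\lambda_k/\Lambda_k=d/k$, Hardy's inequality (Lemma~\ref{lem:hardy}) yields
\[
 \sum_{k\ge d}\frac{\|g_{k,d}\|^2}k\le\frac1d\sum_{k\ge d}\lambda_k\Big(\frac1{\Lambda_k}\sum_{l=d}^k\lambda_lx_l\Big)^2\le\frac4d\sum_{|S|=d}\|\varphi_S\|^2 .
\]
Summation over $d$ proves \eqref{eq:hardy}. \qed

\subsection{Proof of Theorem \ref{thm:envelope}}
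The following lemma reduces the size of a test that has little weight on high degrees. The new test accepts whenever a few observations alone provide noticeable evidence. Large Hoeffding components are discarded in a similar way in Bourgain's appendix to \cite{Fr:1999}.

\begin{lemma}\label{lem:amp}
Let $\mu=\bigotimes_i\mu_i$ be a product probability measure, and let $U$ be a test with $\int U\,d\mu=a$. Let $D\ge1$ be an integer, $\rho\in[1/2,1)$ and $\delta\in(0,1]$, and assume that
\begin{equation}\label{eq:tail}
 \sum_{|S|>D}\|U_S\|^2\le\rho^Da .
\end{equation}
Put $\theta=2^{-11D}\delta$, and let $T$ be the indicator function of the set
\[
 \{U>\delta\}\cap\{|U_S|\le\theta\text{ for all }S\text{ with }|S|\le D\}.
\]
Then $\int T\,d\mu\le4\delta^{-2}\rho^Da$. For every product probability measure $\nu=\bigotimes_i\nu_i$ and every $M\ge1$,
\[
 \int T\,d\nu\ge\int U\,d\nu-\delta-\delta^{-2}(2^{22}M)^Da-\sum_i\tau_M(\nu_i,\mu_i).
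\]
\end{lemma}

\begin{proof}
We begin with the power. Let $R$ be the event that $|U_S|>\theta$ for some $|S|\le D$, so that $U\le\delta+T+1_R$. Let $G$ be the event that $d\nu_i/d\mu_i(y_i)\le M$ for all $i$. Since $U_S$ depends only on $y_S$,
\[
 \nu(R\cap G)\le\sum_{|S|\le D}M^{|S|}\mu(|U_S|>\theta)\le M^D\theta^{-2}\|U\|^2\le M^D\theta^{-2}a .
\]
Together with $\nu(G^c)\le\sum_i\tau_M(\nu_i,\mu_i)$, this gives the second assertion.

In the rest of the proof, expectations refer to $\mu$. Let $|A|\le D$. If $|U_S(y)|>\theta$ for some $S\subset A$, then $\E[T\,|\,y_A]=0$. Otherwise, $\E[T\,|\,y_A]\le\delta^{-1}\E[U\,|\,y_A]\le2^D\theta/\delta$. In both cases
\[
 \E[T\,|\,y_A]\le2^{-10D}.
\]
The function $L_AT$ is a signed sum of the $2^{|A|}$ functions $\prod_{i\in B}E_i\,T$, $B\subset A$. These take values in $[0,1]$, so their conditional second moments given $y_A$ are at most $\E[T\,|\,y_{A\setminus B}]$. Hence $\E[(L_AT)^2\,|\,y_A]\le4^D2^{-10D}$.

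Put $f=\sum_{|S|\le D}T_S$ and $g=\sum_{|S|\le D}2^{|S|}T_S$. Then $L_Ag=0$ for $|A|>D$. For $|A|\le D$, conditional orthogonality gives
\[
 \E[(L_Ag)^2\,|\,y_A]\le4^D\,\E[(L_AT)^2\,|\,y_A]\le2^{-6D}.
\]
Moreover, $\sum_A\|L_Ag\|^2=\sum_{|S|\le D}8^{|S|}\|T_S\|^2\le2^{3D}\|f\|^2$. Lemma~\ref{lem:hyper}, applied to $g$, now shows that $\E f^4\le2^{-3D}\|f\|^2$. With $t=\E T$, H\"older's inequality yields
\[
 \|f\|^8=(\E fT)^4\le t^3\,\E f^4\le2^{-3D}t^3\|f\|^2,
\]
so that $\|f\|^2\le2^{-D}t\le\rho^Dt$. Using \eqref{eq:tail} and $\|U\|^2\le a$, we finally obtain
\[
 \delta t\le\E UT=\E Uf+\E\Big[T\sum_{|S|>D}U_S\Big]\le2\sqrt{\rho^Dat}.
\]
This is the first assertion.
\end{proof}

\begin{lemma}\label{lem:one}
Let $D,\rho,\delta$ be as in Lemma~\ref{lem:amp}, let $m\le\rho m'$, and let $\psi$ be a test on $\cX^m$ with $\int\psi\,dQ^m\le a$. There is a test $T$ on $\cX^{m'}$ with $\int T\,dQ^{m'}\le4\delta^{-2}\rho^Da$ such that for all $P$ and $M\ge1$
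\[
 \int T\,dP^{m'}\ge\int\psi\,dP^m-\delta-\delta^{-2}(2^{22}M)^Da-m'\tau_M(P,Q).
\]
\end{lemma}

\begin{proof}
Let $U$ be the U-statistic with kernel $\psi$ on $m'$ observations. It has the same size and the same power as $\psi$. By Lemma~\ref{lem:sym} and $\binom md/\binom{m'}d\le\rho^d$, its part of degree $d$ has squared norm at most $\rho^d\sum_{|S|=d}\|\psi_S\|^2$. Thus \eqref{eq:tail} holds, and Lemma~\ref{lem:amp} applies.
\end{proof}

We turn to the theorem, and fix $\delta\in(0,\alpha)$. By \eqref{eq:B}, we have $M_n^D/\log n\to0$ for every fixed $D$.

For part (i), take the tests $\psi_k$ from Theorem~\ref{thm:hardy}. Put $\rho=1/(1+\eps)$, and choose $D$ with $4\delta^{-5}\rho^D\le1$. For $k$ outside the set $\mathcal K_n$ in \eqref{eq:most}, Lemma~\ref{lem:one} turns $\psi_k$ into a test of size at most $1/\log n$ on $m'=\lceil(1+\eps)k\rceil\le2k$ observations. The loss of power on $\cA_{n,k}$ is at most $\delta+o(1)$. Hence the inequality in (i) holds for $k\notin\mathcal K_n$, with an additional term $2\delta$. We now let $\delta$ tend to zero sufficiently slowly.

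For part (ii), we divide the locations into the cells $J_i=\{k:(1+\eps/2)^i\le k<(1+\eps/2)^{i+1}\}$. For a nonempty cell, put $m'=\min J_i$ and $m=\lfloor\max J_i/(1+\eps)\rfloor$. Then $m\le\rho m'$ with $\rho=(1+\eps/2)/(1+\eps)$. We split the cell into at most $1+1/\delta$ groups, on each of which
\[
 \beta_k^*=\beta^*(m,1/\log n;\cA_{n,k})
\]
varies by at most $\delta$. For a group with largest element $l$, choose a test on $\cX^m$ of size at most $1/\log n$ whose power on $\cA_{n,l}$ is at least $\beta_l^*-\delta$. As the classes increase, its power on $\cA_{n,k}$ is at least $\beta_k^*-2\delta$ for every $k$ in the group. Lemma~\ref{lem:one} turns it into a test $T$, which we apply to $X_1,\ldots,X_{m'}$.

There are at most $C(\eps\delta)^{-1}\log n$ such tests in total. We can therefore choose $D=D(\eps,\delta)$ so that their sizes add up to at most $\delta$. Then $\varphi_n=\alpha-\delta+(1-\alpha)\max T$ has size at most $\alpha$. Since $m'\le k$ for $k\in J_i$, its power at $k$ is at least $\alpha+(1-\alpha)\beta_k^*-4\delta-o(1)$ on $\cA_{n,k}$. Finally, $m\ge\lfloor k/(1+\eps)\rfloor$, and the envelope power is nondecreasing in the sample size. Again we let $\delta$ tend to zero slowly. \qed

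\subsection{Proof of Proposition \ref{prop:sharp}}
Let $Q$ be uniform on $[0,1]$, and fix an integer $D>1/b$. The constants $L\ge1$, $\sigma\in(0,\alpha)$ and $\eps\in(0,1)$ will be chosen below. Put $r=(L/\log n)^{1/D}$, and let $n$ be so large that $r<1$. For each power of two $m$, let $R_m=[0,r/m]$. Let $P_m$ have density $1/r$ on $R_m$ and a constant density, which is less than $1$, on its complement. Thus $P_m(R_m)=1/m$ and $dP_m/dQ\le(\log n)^b$. We set $\cA_{n,k}=\{P_m\}$ for $m\le k<2m$.

Let $\mathcal M$ consist of the $\lfloor\sigma L^{-1}\log n\rfloor$ largest powers of two below $n/2$; note that $\min\mathcal M\to\infty$. Let $\chi$ reject if, for some $m\in\mathcal M$, at least $D$ of the first $m$ observations fall into $R_m$. Its size is at most $|\mathcal M|r^D\le\sigma$, so that $\varphi=\alpha-\sigma+(1-\alpha)\chi$ has size at most $\alpha$. Denote by $\xi_\lambda$ a Poisson variable with mean $\lambda$. For $m\in\mathcal M$ and $m\le k<(1+\eps)m$,
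\[
 \beta_\varphi(k,P_m,Q)\ge\alpha-\sigma+(1-\alpha)\P(\xi_1\ge D)-o(1).
\]
On the other hand, a sample with at most $D$ points in $R_m$ has likelihood ratio at most $r^{-D}=L^{-1}\log n$. For the same $k$, this gives
\[
 \beta^*\big(\lceil(1+\eps)k\rceil,1/\log n;\cA_{n,k}\big)\le\P\big(\xi_{(1+\eps)^2}>D\big)+1/L+o(1).
\]
As $\P(\xi_1=D)>0$, the inequality in Theorem~\ref{thm:envelope}(i) is violated by a fixed amount if $\eps$, $\sigma$ and $1/L$ are small enough. The sum of $1/k$ over these locations is at least $|\mathcal M|\log(1+\eps)$, which is of order $\log n$. \qed

\subsection{Proof of Theorem \ref{thm:markov}}
Let $G_l(x_0,\ldots,x_l)$ be the expectation of $\varphi$ when the observations after time $l$ are generated by $q$, and put $d_l=G_l-G_{l-1}$. Then $G_0\le\alpha$, and under $\mathbf Q$ we have $\sum_{l=1}^n\|d_l\|^2\le\Var(\varphi)\le\alpha$. With $m=\lceil\eps k\rceil$, define
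\[
 U_k=\sum_{l=1}^k\frac1m\sum_{t=0}^{m-1}d_l(X_t,\ldots,X_{t+l}),\qquad\psi_k=1_{\{U_k>\delta\}}.
\]
By the Markov property, the terms of each inner sum are martingale differences under $\mathbf Q$, and by stationarity they have norm $\|d_l\|$. Hence $\|U_k\|\le(\eps k)^{-1/2}\sum_{l\le k}\|d_l\|$. Lemma~\ref{lem:hardy} gives $\sum_k\|U_k\|^2/k\le4\alpha/\eps$, and the bound on the sizes follows from Chebyshev's inequality. Moreover,
\[
 \frac1m\sum_{t=0}^{m-1}G_k(X_t,\ldots,X_{t+k})\le\min(1,\alpha+U_k)\le\alpha+\delta+(1-\alpha)\psi_k .
\]
Under a stationary law $\mathbf P$, the left hand side has expectation $\beta_\varphi(k,\mathbf P)$. \qed

\subsection{Proof of Theorem \ref{thm:reduction}}
Define $h$ by $e^{2h}=1+\eps$ and put $\rho=e^{-h}$. Then $\eps/3\le h\le1/2$ and $\rho>1/2$. We consider the nonempty cells
\[
 I_j=\Big\{k:\ jh\le\log\frac k{n-k}<(j+1)h\Big\},\qquad j\in\mathbb Z,
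\]
of which there are at most $C\eps^{-1}\log n$, and the sample sizes
\[
 u_j=\big\lceil(1+\eps)\min_{k\in I_j}k\big\rceil,\qquad v_j=\big\lceil(1+\eps)\min_{k\in I_j}(n-k)\big\rceil .
\]
Within a cell, $k$ and $n-k$ vary by a factor of at most $e^h$. Thus every $k\in I_j$ satisfies
\begin{equation}\label{eq:room}
 k\le\rho u_j,\qquad n-k\le\rho v_j .
\end{equation}
Consider two samples $Y_1,\ldots,Y_{u_j}$ and $Z_1,\ldots,Z_{v_j}$. For a function $g$ on $\cX^n$ and any $k\in\{0,\ldots,n\}$ satisfying \eqref{eq:room}, define the two-sample U-statistic
\[
 U_k[g]=\Sym g(Y_1,\ldots,Y_k,Z_1,\ldots,Z_{n-k}),
\]
and write $U_k=U_k[\varphi]$. We call the cell \emph{early} if all its elements satisfy $k\le(1-\rho)n$, \emph{late} if they all satisfy $n-k\le(1-\rho)n$, and \emph{central} otherwise. In an early cell, $v_j\ge n/\rho$, so that \eqref{eq:room} also holds for $k=0$. In a late cell it holds for $k=n$. We put $V_j=U_0$, $V_j=U_n$ and $V_j=\alpha$ in early, late and central cells, respectively, and define
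\[
 W_j=\max_{k\in I_j}(U_k-V_j)_+,\qquad\psi_j=1_{\{W_j>\delta\}} .
\]
For $k\in I_j$ we have $U_k\le V_j+\delta+\psi_j$. If the two samples come from $P,Q\in\cP$, then $\E U_k=\beta_\varphi(k,P,Q)$, while $\E V_j$ equals $s_\varphi(Q)$, $s_\varphi(P)$ or $\alpha$. Therefore
\begin{equation}\label{eq:cellpower}
 \beta_{\psi_j}(P,Q)\ge\beta_\varphi(k,P,Q)-\alpha-\delta,\qquad k\in I_j .
\end{equation}
By \eqref{eq:bonf} and \eqref{eq:K}, the Bonferroni test with components $\psi_j$ has the required power. To bound its nominal level, we let both samples come from some $F\in\cP$ and show that
\begin{equation}\label{eq:W}
 \sum_j\E W_j^2\le Ch^{-2}\Var(\varphi).
\end{equation}
The theorem then follows from Chebyshev's inequality and $\Var(\varphi)\le\alpha$.

Suppose that $g_S=0$ for all $S$ that do not contain a given position $l$, and that $k$ satisfies \eqref{eq:room}. We claim that
\begin{equation}\label{eq:pinned}
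 \|U_k[g]\|^2\le\frac1{k_l}\sum_S|S|\rho^{|S|}\|g_S\|^2,\qquad
 k_l=\begin{cases}k&\text{if }l\le k,\\ n-k&\text{if }l>k.\end{cases}
\end{equation}
Indeed, if $l\le k$, the proportion in Lemma~\ref{lem:sym} for sets of $r$ $Y$'s and $s$ $Z$'s is
\[
 \frac{\binom{k-1}{r-1}\binom{n-k}s}{\binom{u_j}r\binom{v_j}s}\le\frac rk\,\rho^{r+s},
\]
and the case $l>k$ is symmetric.

\emph{Oscillation within the cells.} Let $l-1,l\in I_j$, and put $g=\sum_{S\ni l}\varphi_S$. Since $\varphi-g$ does not depend on its $l$-th argument, $U_l-U_{l-1}=U_l[g]-U_{l-1}[g]$. By \eqref{eq:pinned},
\[
 \|U_l-U_{l-1}\|^2\le2\Big(\frac1l+\frac1{n-l+1}\Big)w_l,\qquad w_l=\sum_{S\ni l}|S|\rho^{|S|}\|\varphi_S\|^2 .
\]
The sum of $1/l+1/(n-l+1)$ over these $l$ is at most the increment of $\log(k/(n-k))$ over $I_j$, which is less than $h$. The triangle inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:osc}
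\begin{split}
 \sum_j\E\max_{k,k'\in I_j}(U_k-U_{k'})^2&\le2h\sum_{l=1}^nw_l\\
 &=2h\sum_S|S|^2\rho^{|S|}\|\varphi_S\|^2\le\frac Ch\Var(\varphi).
\end{split}
\end{equation}
It remains to bound $\sum_j\E(U_{k(j)}-V_j)_+^2$ for one location $k(j)$ in each cell.

\emph{Central cells.} For a central cell, the interval $[jh,(j+1)h)$ contains a point of absolute value at most $\log(1/(1-\rho))\le\log(2/h)$. So there are at most $C/h^2$ central cells. As $\E U_k=s_\varphi(F)\le\alpha$, each contributes at most $\Var(U_{k(j)})\le\Var(\varphi)$.

\emph{Early and late cells.} By symmetry it suffices to treat the early cells. Put
\[
 g_l=\sum_{S:\,\min S=l}\varphi_S,\qquad b_l^2=\sum_{S:\,\min S=l}|S|\rho^{|S|}\|\varphi_S\|^2,\qquad B_k=\sum_{l\le k}b_l,
\]
with $b_l=0$ for $l>n$. The components $\varphi_S$ with $S\cap\{1,\ldots,k\}=\emptyset$ contribute equally to $U_k$ and to $U_0$. Hence $U_k-U_0=\sum_{l\le k}(U_k[g_l]-U_0[g_l])$, and \eqref{eq:pinned} gives
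\[
 \|U_k-U_0\|^2\le\frac{4B_k^2}k\le16\sum_{i=k}^{2k-1}\frac{B_i^2}{i^2}.
\]
In early cells we have $k\le n/2$, so that $k/(n-k)$ lies between $k/n$ and $2k/n$. A given integer $i$ therefore belongs to at most $C/h$ of the intervals $[k(j),2k(j))$. Lemma~\ref{lem:hardy} now yields
\[
 \sum_{j\text{ early}}\|U_{k(j)}-U_0\|^2\le\frac Ch\sum_{i\ge1}\frac{B_i^2}{i^2}\le\frac Ch\sum_lb_l^2\le\frac C{h^2}\Var(\varphi),
\]
where we used $d\rho^d\le1/h$ in the last step. Together with \eqref{eq:osc}, this proves \eqref{eq:W}. \qed

\subsection{Proof of Theorem \ref{thm:complete}}
We cannot use Lemma~\ref{lem:one} here, because the Hoeffding components depend on the unknown distribution. Instead, we make the sample labels random and apply Lemma~\ref{lem:amp} to the labels, conditionally on the pooled data.

\begin{lemma}\label{lem:two}
For $\eps,\eta\in(0,1]$ there is a constant $c=c(\eps,\eta)$ with the following property. Let $\psi$ be a two-sample test of sizes $1\le u\le v$, and put $p=u/(u+v)$. Then there is a two-sample test $\psi'$ of sizes $u'=\lceil(1+\eps)u\rceil$ and $v'=\lceil(1+\eps)v\rceil$ such that $s_{\psi'}(F)\le\eta\,s_\psi(F)$ for all distributions $F$, and
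\[
 \beta_{\psi'}(P,Q)\ge\beta_\psi(P,Q)-\eps-2u\,\tau_M(P,Q)-M^c\,s_\psi\big(pP+(1-p)Q\big)
\]
for all $P$, $Q$ and $M\ge2$.
\end{lemma}

\begin{proof}
Define $h$ by $e^{4h}=1+\eps$, and put $\rho=e^{-h}$ and $u_0=8/(h^2\eps)$. Write $F^*=pP+(1-p)Q$ and $G=\{dP/dQ\le M\}$. The restriction of $P$ to $G$ is bounded by $pP+(1-p)MQ\le MF^*$.

If $u<u_0$, we take $\psi'=0$. Since $Q\le F^*/(1-p)$ and $(1-p)^{-v}\le e^u$,
\[
 \beta_\psi(P,Q)\le u\,\tau_M(P,Q)+(eM)^us_\psi(F^*),
\]
and the assertion holds with $c=3u_0$.

Now let $u\ge u_0$ and $m=\lceil e^{2h}(u+v)\rceil$. Consider an auxiliary experiment with i.i.d.\ pairs $(B_i,W_i)$, $1\le i\le m$. The label $B_i$ is Bernoulli with parameter $p$, and $W_i$ has distribution $P$ if $B_i=1$ and $Q$ if $B_i=0$. Let $R$ be an independent random subset of $\{1,\ldots,m\}$ that contains each index independently with probability $\rho$. If $R$ contains at least $u$ indices with label $1$ and at least $v$ with label $0$, let $\psi^R(B,W)$ be the value of $\psi$ on the first $u$ and the first $v$ of the respective observations. Otherwise we speak of a shortage and put $\psi^R=0$. We speak of an overflow if more than $u'$ of all $m$ labels equal $1$, or more than $v'$ equal $0$.

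The number of labels $1$ in $R$ is binomial with mean $\lambda\ge e^hu$. By Chebyshev's inequality, it is less than $u$ with probability at most
\[
 \frac\lambda{(\lambda-u)^2}\le\frac{e^h}{(e^h-1)^2u}\le\frac1{h^2u}.
\]
The total number of labels $1$ has mean $mp\le e^{2h}u+1\le e^{3h}u$, so it exceeds $e^{4h}u$ with probability at most $1/(h^2u)$. The same bounds hold for the labels $0$, with $v$ in place of $u$. Hence
\begin{equation}\label{eq:fail}
 \P(\text{shortage})+\P(\text{overflow})\le\frac4{h^2u}\le\frac\eps2 .
\end{equation}

Let $U(B,W)$ be the expectation of $\psi^R(B,W)$ with respect to $R$. We fix $W=w$ and regard $U$ as a function of the labels under the product Bernoulli measure $\mu$ with parameter $p$. Denote its mean by $a(w)$. As $\psi^R$ depends only on the labels in $R$, we have $U_S=\E_R[1_{\{S\subset R\}}\psi^R_S]$, and so $\|U_S\|^2\le\rho^{|S|}\E_R\|\psi^R_S\|^2$. Since $\E_R\|\psi^R\|^2\le a(w)$, condition \eqref{eq:tail} holds for every $D$. Put $\delta=\eps/2$, choose $D$ with $4\delta^{-2}\rho^D\le\eta$, and let $T(\cdot,w)$ be the test of Lemma~\ref{lem:amp}. By its explicit form, $T$ is jointly measurable and does not depend on $P$, $Q$ or $M$.

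If $P=Q=F$, the labels are independent of $W$, and $\int a\,dF^m\le s_\psi(F)$. Thus
\begin{equation}\label{eq:Tsize}
 \E T\le\eta\,s_\psi(F).
\end{equation}
In general, $W$ has distribution $(F^*)^m$. Given $W$, the labels are independent with success probabilities $p\,(dP/dF^*)(W_i)$. With respect to $\mu$, a label $0$ has likelihood ratio at most $1/(1-p)\le2\le M$. A label $1$ has likelihood ratio at most $M$ almost surely on $\{W_i\in G\}$. Furthermore, $\P(B_i=1,W_i\notin G)=p\,\tau_M(P,Q)$ and $mp\le2u$. We integrate the second assertion of Lemma~\ref{lem:amp} over $W$ and obtain
\begin{equation}\label{eq:Tpower}
 \E T\ge\E U-\frac\eps2-\delta^{-2}(2^{22}M)^Ds_\psi(F^*)-2u\,\tau_M(P,Q),
\end{equation}
where $\E U\ge\beta_\psi(P,Q)-\P(\text{shortage})$.

Finally, given two samples of sizes $u'$ and $v'$, we draw the labels and accept in case of an overflow. Otherwise we fill the positions with label $1$ from the first sample and those with label $0$ from the second, and apply $T$. Let $\psi'$ be the average of the outcome over the labels. Its rejection probability lies between $\E T-\P(\text{overflow})$ and $\E T$. The lemma follows from \eqref{eq:fail}, \eqref{eq:Tsize} and \eqref{eq:Tpower}, since $\delta^{-2}(2^{22}M)^D\le M^c$ for all $M\ge2$ if $c$ is large enough.
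\end{proof}

We now apply the construction from the proof of Theorem~\ref{thm:reduction}, with $\eps/3$ in place of both $\eps$ and $\delta$. It gives tests $\psi_j$ that satisfy \eqref{eq:cellpower} and $\sum_js_{\psi_j}(F)\le\Gamma\alpha$ for $F\in\cP$, where $\Gamma=C\eps^{-4}\ge1$. Put $a_j=s_{\psi_j}/\Gamma$ and $p_j=u_j/(u_j+v_j)$. By convexity, $p_jP+(1-p_j)Q\in\cP$.

For $j<0$, all $k\in I_j$ satisfy $k<n/2$, and $u_j\le v_j$. For $j\ge0$, they satisfy $k\ge n/2$, and $v_j\le u_j$. We apply Lemma~\ref{lem:two} to each $\psi_j$, with $\eps/3$ and $\eta=\eps/\Gamma$, interchanging the two samples if $j\ge0$. The sizes of the resulting tests $\psi_j'$ add up to at most $\eps\alpha$ under every $F\in\cP$. For $k\in I_j$,
\[
 (1+\eps/3)u_j\le(1+\eps/3)\big((1+\eps/3)k+1\big)\le(1+\eps)(k+1),
\]
and similarly for $v_j$. By \eqref{eq:K}, we get $u_j'\le K\le N-v_j'$. Moreover, $u_j\le2k$ and $v_j\le2(n-k)$. Now \eqref{eq:complete} follows from \eqref{eq:bonf}, \eqref{eq:cellpower} and Lemma~\ref{lem:two}, after enlarging $c$ by $\log_2\Gamma$.

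Under the assumption of Remark~\ref{rem:complete}(iii) we have $V_j\le\alpha$, so that $U_k\le\alpha+\eps/3+(1-\alpha)\psi_j$. Using this inequality in place of \eqref{eq:cellpower} proves that remark. \qed

\section{Auxiliary results from the literature}

\begin{lemma}[{\citealp[Chapter IX]{HLP:1952}}]\label{lem:hardy}
Let $\lambda_k>0$, $x_k\ge0$ and $\Lambda_k=\lambda_1+\cdots+\lambda_k$. Then
\[
 \sum_k\lambda_k\Big(\frac1{\Lambda_k}\sum_{l\le k}\lambda_lx_l\Big)^2\le4\sum_k\lambda_kx_k^2 .
\]
\end{lemma}

The next lemma is a form of the hypercontractive inequality of \cite{KLLM:2024}; see also \cite{KLM:2023}, where such inequalities are proved by tensorization. We include the short proof, as we need the result on general product spaces.

\begin{lemma}\label{lem:hyper}
For every bounded function $g$ on a finite product of probability spaces,
\[
 \E\Big|\sum_S2^{-|S|}g_S\Big|^4\le\sum_A\E\Big[\big(\E[\,|L_Ag|^2\,|\,y_A]\big)^2\Big].
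\]
\end{lemma}

\begin{proof}
We prove this for functions with values in a real Hilbert space, by induction on the number $m$ of coordinates. For $m=1$, write $g=b+\xi$ with $b$ constant and $\E\xi=0$. Expanding the square and using $2|b||\xi|^3\le|b|^2|\xi|^2+|\xi|^4$, we get
\begin{align*}
 \E|b+\xi/2|^4&=\E\big(|b|^2+\langle b,\xi\rangle+|\xi|^2/4\big)^2\\
 &\le|b|^4+\tfrac74|b|^2\,\E|\xi|^2+\tfrac5{16}\E|\xi|^4\le(\E|g|^2)^2+\E|\xi|^4 .
\end{align*}
For $m>1$, let $\mathcal T=\prod_{i<m}(E_i+\frac12L_{\{i\}})$. The case $m=1$, applied to the last coordinate, bounds the left hand side by $\E(E_m|\mathcal Tg|^2)^2+\E|\mathcal TL_{\{m\}}g|^4$. In the first term we regard $g$ as a function of $y_1,\ldots,y_{m-1}$ with values in the Hilbert space of square integrable functions of $y_m$. The induction hypothesis then gives the summands with $m\notin A$. In the second term we apply the induction hypothesis for fixed $y_m$, which gives the summands with $m\in A$.
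\end{proof}

\end{document}
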